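# Optimal Lateral Error Growth for Linear Platoon Control with Onboard Sensing and Steering Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A follower that copies its predecessor's traveled path inherits every upstream error. Smoothing that path removes some of these errors, but it also distorts the path that the leader planned. This paper determines the best compromise in a linearized arc-length model with exact sensing, zero initial errors, constant look-ahead distance $\Delta$, and constant steering latency distance $d>0$. We minimize the worst-case gain from path curvature and local perturbations to lateral error over all stable linear shift-invariant laws that are shared by the vehicles and may be tuned to the platoon length $N$. For $\Delta>d$ and large $N$, the optimal gain equals
$$\exp\sqrt{2\,\operatorname{arcosh}\!\Big(\frac{\Delta}{\Delta-d}\Big)\ln N}$$
up to powers of $\ln N$, in both the $\mathcal L_2$ and $\mathcal L_\infty$ senses. An explicit polynomial trail-fitting law attains this rate. The optimal $\mathcal L_2$ gain has order $N^{2/3}$ for $\Delta=d$ and order $N^2$ for $\Delta<d$. When $\Delta>d$, vehicle-dependent laws of the same class achieve a polylogarithmic $\mathcal L_2$ gain, but not a bounded one.

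## I. Introduction

In a closely spaced platoon, often only the leader sees enough of the road to plan a safe path. Without vehicle-to-vehicle (V2V) communication, this desired path reaches each follower through the trail of the vehicle ahead. Li, Darbha, and Zhou [1] showed that, under their predecessor tracking (PT) law, local perturbations then produce errors proportional to the platoon length. Communicating the desired path keeps the errors bounded.

They also observed that the intervehicle gap makes the trail available before it is needed, which absorbs sensing delays. The remaining gap has a second use: a follower can inspect the trail ahead and smooth it. This raises the question studied here. How much accumulation is forced by the absence of V2V, and how does the answer depend on the gap?

Three constraints interact. The smoother must leave long wavelengths almost unchanged, because the desired path passes through it once per vehicle. It sees only a finite length of trail. Finally, perturbations at the wavelengths it preserves must be rejected by local feedback, which has latency.

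### A. Related Work and Motivation

Papadimitriou and Tomizuka [4] noted that lateral string stability without communication is possible at the cost of poor performance. Limitations of particular predecessor-only steering structures were established in [2], [5], and the arc-length comparison of desired-path errors used here is due to [2].

The closest quantitative result is that of Kumar, Li, and Darbha [3, Thm. 2]. Suppose that the propagation map of a fixed design is $1+O(s^m)$, and that each vehicle injects the same error, with a spectral zero of order $k<m$ at the origin. They show that the last error norm is at least $cN^{1-(2k+1)/(2m)}$. Both the exponent and the constant depend on the design, so this does not identify the best achievable growth.

For longitudinal spacing errors, limitations over whole controller classes are known [6], [7], and Pates [8] showed that unequal controllers can remove exponential amplification. These works do not involve look-ahead along a trail or fidelity to a planned path.

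Several classical ideas enter below. The Poisson-integral arguments in Propositions 1 and 2 follow the approach of [6], [9]. The smoother is an averaged form of Savitzky–Golay fitting [10], and the latency compensator uses the truncation of minimum-variance control [11]. Lemma 2 is related in spirit to accuracy barriers for stable difference schemes [12].

### B. Proposed Framework and Contributions

All results concern the linear, exact-sensing model and the stable shift-invariant laws of Section II.

1. For $\Delta>d$, we prove a lower bound valid for every law shared by the vehicles, whatever its order or its dependence on $N$.
2. We construct a trail-fitting law that matches this bound up to powers of $\ln N$. With a fixed fitting order $m$, it gives growth $O(N^{1/m})$ without knowledge of $N$.
3. We determine the optimal $\mathcal L_2$ orders $N^{2/3}$ for $\Delta=d$ and $N^2$ for $\Delta<d$.
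4. For vehicle-dependent laws with $\Delta>d$, we place the optimal $\mathcal L_2$ gain between $(\ln N)^{2-o(1)}$ and $O((\ln N)^6)$.

### C. Organization of the Paper

Section II gives the model. Section III defines the error gain and derives constraints on every admissible law. Section IV establishes the growth rates. Section V evaluates the leading factor, and Section VI concludes.

## II. Arc-Length-Based Platoon Control Formulation

### A. Perturbed dynamics with steering latency

Let $l\in\mathbb R$ be arc length along the desired path, $\kappa$ its curvature, and $e_i$ the lateral error of vehicle $i$ from it. Primes denote derivatives in $l$, and $s$ is the corresponding Laplace variable. In the small-deviation model, vehicle $i$ leaves a trail of curvature $\kappa_i=\kappa+e_i''$.

The feedback linearization of [1] gives $(e_i-e_{i-1})''=\mu_i+w_i$, where $\mu_i$ is a virtual input and $w_i$ a local perturbation. Thus $\kappa_i=u_i+w_i$, with commanded curvature $u_i=\kappa_{i-1}+\mu_i$. In that model, high gain makes the response to $w_i$ arbitrarily small. We therefore include a latency distance $d>0$:
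$$\kappa_i(l)=u_i(l-d)+w_i(l).\tag{1}$$

At location $l$, a follower knows its own path up to $l$ and its predecessor's trail up to $l+\Delta$, where $\Delta\ge0$. Both are known exactly. The *net preview* is
$$p:=\Delta-d.$$
At constant speed $v$, time gap $h$, and latency $\tau$, one has $\Delta=vh$ and $d=v\tau$.

### B. Onboard sensing mode: admissible laws

A transfer function is called *stable* if it is the Laplace transform of a finite real measure on $[0,\infty)$, its *kernel*. By (1), a follower can reconstruct $w_i$ up to its current location. A linear shift-invariant (LTI) law with a stable closed loop therefore has the form
$$u_i=e^{\Delta s}A\kappa_{i-1}+Bw_i,$$
with $A$ and $B$ stable. Put
$$H=e^{ps}A,\qquad T=\frac{1+e^{-ds}B}{s^2},\qquad F=\frac{H-1}{s^2}.\tag{2}$$
Then $e_i-e_{i-1}=F\kappa_{i-1}+Tw_i$. The law $(H,T)$ is *admissible* if $T$ and $e^{-\Delta s}F$ are also stable. By (2), the kernel of $T$ equals $l$ on $[0,d]$.

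The leader knows its plan in advance, so $e_1=Tw_1$. With zero initial errors,
$$e_i=\frac{H^{i-1}-1}{s^2}\,\kappa+\sum_{k=0}^{i-1}H^kT\,w_{i-k}.\tag{3}$$
The first term is path distortion, and the second is accumulation.

## III. Robust Lateral Error Gain

A unit of length is fixed throughout. Positive constants $c$ and $C$ depend only on $d$ and $\Delta$ and may change between occurrences.

### A. Definition

**Definition 1 (Lateral error gain).** The gain $E_N(H,T)$ is the least $E$ such that
$$\max_{i\le N}\|e_i\|_{\mathcal L_2}\le E\max\Big\{\|\kappa\|_{\mathcal L_2},\ \max_{i\le N}\|w_i\|_{\mathcal L_2}\Big\}$$
for all inputs. Its infimum over admissible laws is $E_N^*$. Replacing every norm by the $\mathcal L_\infty$ norm defines $E_{N,\infty}^*$.

*Remark 1.* The robust string stability notion of [1] has no curvature term. Requiring it on every desired path forces $H=1$, as in PT, and then $E_N=N\|T\|_{\mathcal H_\infty}$. Definition 1 permits path distortion and charges for it. If the desired path is communicated in advance, then $e_i=Tw_i$ and the gain does not depend on $N$.

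### B. General conditions for LTI interconnections

The induced $\mathcal L_2$ or $\mathcal L_\infty$ gain of a convolution dominates its frequency response. Moreover, choosing the $w_i$ as translates of one signal aligns the terms of the sum in (3) at any given nonzero frequency. Hence a law with gain at most $E$, in either sense, satisfies
$$|H^k-1|\le E\omega^2\quad(0\le k<N),\qquad |T|\sum_{k<N}|H|^k\le E\tag{4}$$
at every $s=j\omega$. For $E\ge1$ and $N\ge2$, define
$$n=N-1,\quad \omega_0=(2E)^{-1/2},\quad G=e^{-1/n}(1+\sqrt E\,s)^{-2/n}H,\quad \Phi=1-G.$$

**Lemma 1 (Flatness and dissipation).** *If (4) holds, then on the imaginary axis*
$$|G|\le e^{-1/n},\qquad |T|\le2E(1-|G|)\le2E|\Phi|,$$
*and $|\Phi(j\omega)|\le4/n$ for $|\omega|\le\omega_0$.*

*Proof.* By (4), $|H|^n\le1+E\omega^2$, which gives the first bound. Since $|G|\le|H|$,
$$\sum_{k<N}|H|^k\ge\frac{1-e^{-1}}{1-|G|},$$
which gives the second.

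For $|\omega|\le\omega_0$ and $k\le n$, we have $|H^k-1|\le1/2$, so $\operatorname{Re}H^k\ge1/2$. The identity $1-H^n=(1-H)\sum_{k<n}H^k$ gives $|1-H|\le1/n$. Finally, $G=e^{-b}H$ with $b=[1+2\ln(1+j\sqrt E\omega)]/n$. Here $\operatorname{Re}b\ge0$ and $|b|\le3/n$, so $|1-G|\le4/n$. ∎

The next lemma shows that finite preview spreads this flatness over a much wider band. For $p>0$ and an integer $M\ge p$, let
$$\Omega=\frac Mp,\qquad \zeta=\sqrt{s^2+\Omega^2},\qquad U(s)=\Big(\frac{s}{\Omega+\zeta}\Big)^Me^{p(\zeta-s)}.\tag{5}$$
The principal root $\zeta$ is analytic off the slits $\{j\omega:|\omega|\ge\Omega\}$. From $2(\operatorname{Re}\zeta)^2=|\zeta^2|+\operatorname{Re}\zeta^2$ and $s^2=(\zeta-\Omega)(\zeta+\Omega)$,
$$\operatorname{Re}\zeta\ge|\operatorname{Re}s|,\qquad \max\{\Omega,|s|\}\le|\Omega+\zeta|\le2\Omega+|s|.\tag{6}$$
On the slits, $\operatorname{Re}\zeta=0$ and $|\Omega+\zeta|=|s|$.

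**Lemma 2 (Effect of finite preview).** *Let $p>0$, $\ln N\ge4$, and $r=\omega_0/\ln N$. Let an admissible law satisfy (4), and suppose that*
$$rM\le1,\qquad 8e^{6+2p}/N\le r\,\big(r/(3\Omega)\big)^M.\tag{7}$$
*Let $X$ be bounded and continuous on $\operatorname{Re}s\ge0$ and analytic inside, with $|X(j\omega)|\le|\Phi(j\omega)|$ for all $\omega$. Then*
$$|X(s)|\le CM^2|s|^4|U(s)|,\qquad \operatorname{Re}s\ge1.\tag{8}$$

*Proof.* Write $\sigma=\operatorname{Re}s$ and $\eta=(r/(3\Omega))^M$. We use the two-constants theorem and the maximum principle for bounded analytic functions, in which the boundary point at infinity may be ignored [13].

*Step 1: smallness near the origin.* The function $e^{-ps}\Phi$ is bounded and analytic for $\sigma>0$. By Lemma 1, its modulus is at most $2$ there.

For $|s|\le2r\le\omega_0/2$, the harmonic measure at $s$ of $\{j\omega:|\omega|>\omega_0\}$ is at most
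$$\frac1\pi\int_{|t|>\omega_0}\frac{4\sigma}{t^2}\,dt\le\frac6{\ln N}.$$
The two-constants theorem and (7) give
$$|\Phi(s)|\le2e^{2p}(2/n)^{1-6/\ln N}\le r\eta,\qquad |s|\le2r,\ \sigma\ge0.\tag{9}$$

*Step 2: removal of the phase.* On the axis, $\operatorname{Re}\Phi>0$, so $\arg\Phi$ is continuous and odd, with values in $(-\pi/2,\pi/2)$. Let $\ln Z$ be the analytic function on $\sigma>0$ whose imaginary part is the Poisson integral of $\arg\Phi$, normalized by $Z(1)=1$. Then $\operatorname{Re}Z>0$, and the Schwarz lemma gives
$$|Z(s)|^{\pm1}\le\frac{|s+1|+|s-1|}{|s+1|-|s-1|}\le\frac{1+|s|^2}{\sigma}.\tag{10}$$

Put $\Psi=\Phi/Z$. Near each point of the axis, $\ln\Psi$ is defined, and its imaginary part tends to zero at the axis. By reflection, $\Psi$ extends to an entire function that is positive on the axis and satisfies $|\Psi(-\bar s)|=|\Psi(s)|$. In particular, $Z$ is continuous up to the axis.

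By Step 1 and (10), $|\Psi|\le2(1+|s|^2)e^{p|\sigma|}/|\sigma|$ off the axis, and $|\Psi|\le5r\eta/|\sigma|$ for $|s|\le2r$. The mean of $\ln|\sigma|$ over any circle of radius $R$ is at least $\ln(R/2)$. The submean inequality for $\ln|\Psi|$, with $R=1$ and $R=r$, therefore yields
$$|\Psi(s)|\le C(1+|s|^2)e^{p|\sigma|}\quad(s\in\mathbb C),\qquad |\Psi(s)|\le10\eta\quad(|s|\le r).\tag{11}$$

*Step 3: comparison in the slit plane.* Consider
$$f(s)=\Psi(s)\,e^{-p\zeta}(\Omega+\zeta)^{M-2}s^{-M}$$
on the slit plane with the disc $|s|\le r$ removed. By (6) and (11), $f$ is bounded, $|f|\le C$ on the slits, and $|f|\le10$ on $|s|=r$. Hence $|f|\le C$ throughout. Together with the second bound in (11), this gives $|\Psi|\le C|Y|$ on the whole axis, where
$$Y(s)=(\Omega+\zeta)^2\Big(\frac{s+r}{\Omega+\zeta}\Big)^Me^{p(\zeta-s)}.$$

*Step 4: return to the half-plane.* By (6), $1/Y$ is bounded and analytic for $\sigma>0$. For $\varepsilon>0$, so is $X/[Y(Z+\varepsilon)]$, and its boundary modulus is at most $C$ because $|Z+\varepsilon|\ge|Z|$. Letting $\varepsilon\to0$ gives $|X|\le C|ZY|$ for $\sigma>0$.

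For $\sigma\ge1$, we have $|Z|\le2|s|^2$, $|\Omega+\zeta|\le3\Omega|s|$, and $|1+r/s|^M\le e$. These bounds give (8). ∎

## IV. Error Growth Analysis under Onboard Sensing

For $p>0$, define
$$\theta=\operatorname{arcosh}(1+d/p)=\operatorname{arcosh}\frac{\Delta}{\Delta-d},\qquad L=\ln N,\qquad \Lambda=\sqrt{2\theta L}.$$

### A. Positive net preview: limitation of every shared law

**Theorem 1 (Lower bound).** *If $\Delta>d>0$, then $E_N^*$ and $E_{N,\infty}^*$ are at least $L^{-5}e^\Lambda$ for all sufficiently large $N$.*

*Proof.* Suppose that an admissible law satisfies (4) with $E=L^{-5}e^\Lambda$, and take $M=\lfloor\Lambda/\theta\rfloor-1$. For large $N$,
$$3\Omega/r=3\Omega L\sqrt{2E}\le e^{\Lambda/2},$$
and consequently
$$r\big(r/(3\Omega)\big)^M\ge3\Omega e^{-\Lambda^2/(2\theta)}=3\Omega/N.$$
Since $\Omega\to\infty$ and $rM\to0$, (7) holds for large $N$. Lemmas 1 and 2, with $X=T/(2E)$, give
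$$|T(s)|\le CEM^2|s|^4|U(s)|,\qquad\operatorname{Re}s\ge1.\tag{12}$$

We now use the latency. By (2),
$$\frac{e^{ds}T}{s^6U}=\frac{e^{ds}}{s^8U}+\frac{B}{s^8U}.$$
Integrate along $\operatorname{Re}s=1$. The last term contributes zero, since it is analytic and $O(|s|^{-8})$ to the right of this line. By (12),
$$|I|\le CEM^2,\qquad I:=\frac1{2\pi j}\int_{\operatorname{Re}s=1}\frac{e^{ds}}{s^8U(s)}\,ds.\tag{13}$$

The integral $I$ does not depend on the law. With $s=\Omega\xi$, we have $e^{ds}/U=e^{M\varphi(\xi)}$, where
$$\varphi(\xi)=\xi\cosh\theta-\sqrt{1+\xi^2}+\ln\frac{1+\sqrt{1+\xi^2}}{\xi},\qquad \varphi'(\xi)=\cosh\theta-\sqrt{1+\xi^{-2}}.$$
At $\xi_0=1/\sinh\theta$, we have $\varphi'=0$, $\varphi''>0$, and $\varphi=\theta$. Move the contour to $\operatorname{Re}\xi=\xi_0$. For $t>0$,
$$\frac{d}{dt}\operatorname{Re}\varphi(\xi_0+jt)=\operatorname{Im}\sqrt{1+(\xi_0+jt)^{-2}}<0.$$
By symmetry, $\operatorname{Re}\varphi$ decreases strictly in $|t|$. Since $\xi^{-8}$ is integrable on the contour, Laplace's method gives
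$$I\sim\frac{\Omega^{-7}\xi_0^{-8}\,e^{M\theta}}{\sqrt{2\pi M\varphi''(\xi_0)}}.$$

Thus (13) implies $E\ge cM^{-19/2}e^{M\theta}\ge cL^{-19/4}e^\Lambda$. This contradicts the choice of $E$ once $N$ exceeds a threshold depending only on $d$ and $\Delta$. ∎

### B. Positive net preview: trail-fitting strategy

Fix an integer $m\ge1$. On every window of length $p$ that contains a given location, the follower fits a least-squares polynomial of degree less than $m$ to the trail. Its target at that location is the average of the fitted values.

Let $P_k$ be the Legendre polynomials, let $\mathsf j_k,\mathsf y_k$ be the spherical Bessel functions, and put $z=p\omega/2$. Define
$$\rho_k(s)=\sum_{i=0}^k\frac{(k+i)!}{(k-i)!\,i!}(ps)^{-i}=s\int_0^\infty P_k(1+2l/p)e^{-sl}\,dl,\tag{14}$$
where the integral form holds for $\operatorname{Re}s>0$. These are Bessel polynomials in $2/(ps)$, so their zeros lie in $\operatorname{Re}s<0$ [15]. We use the following facts for $z>0$ [14, §§10.49, 10.50, 10.54]:
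$$\tfrac12\int_{-1}^1e^{jzx}P_k(x)\,dx=j^k\,\mathsf j_k(z),\qquad \mathsf j_{k+1}\mathsf y_k-\mathsf j_k\mathsf y_{k+1}=z^{-2},\tag{15}$$
$$1\le z^2(\mathsf j_k^2+\mathsf y_k^2)=|\rho_k(j\omega)|^2\le|\rho_{k+1}(j\omega)|^2.\tag{16}$$

The averaged fit multiplies $e^{j\omega l}$ by the mean square of its polynomial projection on one window. By (15), its frequency response is
$$H_m(j\omega)=\sum_{k<m}(2k+1)\,\mathsf j_k(z)^2.\tag{17}$$

For the local loop, let $\nu=m+1$ and $W=1/\rho_\nu$. Let $Q$ be the transform of the restriction to $[0,d)$ of the causal kernel of $W^{-2}$, and set
$$T_m=W^2Q/s^2.\tag{18}$$

**Theorem 2 (Error gain under trail fitting).** *If $\Delta>d>0$, the law (17)–(18) is admissible, and for every $N$,*
$$E_N(H_m,T_m)\le p^2\Big[\tfrac14N^{1/m}+12m\,e^{2(m+1)\theta}(1+\ln N)\Big].\tag{19}$$

*Proof.* *Admissibility.* By (15), the kernel of $H_m$ is a sum of autocorrelations. It is even and supported on $[-p,p]$. Since $H_m(0)=1$, the kernel of $F$ is also supported there.

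Both $W$ and $W^2/s^2$ are stable rational functions, so $T_m$ is stable. The stable function
$$s^2T_m-1=-W^2(W^{-2}-Q)$$
has its kernel in $[d,\infty)$, as (2) requires.

*Path distortion.* By Parseval's identity,
$$1-H_m=\sum_{k\ge m}(2k+1)\mathsf j_k^2$$
is the mean-square distance on $[-1,1]$ from $e^{jzx}$ to the polynomials of degree less than $m$. Taylor's theorem gives $0\le1-H_m\le\min\{1,z^{2m}\}$. Hence, for $k<N$,
$$\frac{1-H_m^k}{\omega^2}\le\frac{\min\{1,Nz^{2m}\}}{\omega^2}\le\frac{p^2}4N^{1/m}.\tag{20}$$

*Accumulation.* The Cauchy–Schwarz inequality and (15)–(16) give
$$z^{-4}\le(\mathsf j_m^2+\mathsf j_\nu^2)(\mathsf y_m^2+\mathsf y_\nu^2)\le\frac{1-H_m}{2m+1}\cdot\frac{2}{z^2|W|^2}.$$
The kernel of $Q$ is nonnegative, so $|Q(j\omega)|\le Q(0)$. Therefore
$$\frac{|W|^2}{\omega^2}\le\frac{p^2(1-H_m)}{2(2m+1)},\qquad |H_m^kT_m|\le\frac{p^2Q(0)}{2(2m+1)(k+1)},\tag{21}$$
where we used $x^k(1-x)\le1/(k+1)$ on $[0,1]$.

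*Cost of latency.* Put $\sigma_*=2\nu/(p\sinh\theta)$, so that $\sigma_*d=2\nu\tanh(\theta/2)\le2\nu$. We have $P_\nu(\cosh t)\le e^{\nu t}$ for $t\ge0$. Bounding the concave function $\operatorname{arcosh}$ by its tangent at $1+d/p$ gives
$$P_\nu(1+2l/p)\le e^{\nu\theta+\sigma_*(l-d/2)},\qquad l\ge0.$$
At $\sigma_1=\sigma_*+1/d$, (14) yields $\rho_\nu(\sigma_1)\le(2\nu+1)e^{\nu\theta-\sigma_*d/2}$. The kernel of $\rho_\nu^2$ is nonnegative, so
$$Q(0)\le e^{\sigma_1d}\rho_\nu(\sigma_1)^2\le e\,(2m+3)^2e^{2(m+1)\theta}.\tag{22}$$
Substituting (20)–(22) into (3), and using $e(2m+3)^2\le24m(2m+1)$, proves (19). ∎

Inequality (21) explains the design. Each vehicle injects error only in proportion to the rate at which later vehicles remove it.

**Corollary 1 (Optimal growth).** *If $\Delta>d>0$, then for all sufficiently large $N$,*
$$L^{-5}e^\Lambda\le E_N^*\le CL^{3/2}e^\Lambda,\qquad L^{-5}e^\Lambda\le E_{N,\infty}^*\le CL^4e^\Lambda.$$

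*Proof.* The lower bounds are Theorem 1. For $m=\lceil\sqrt{L/(2\theta)}\,\rceil$, we have $N^{1/m}\le e^\Lambda$ and $e^{2(m+1)\theta}\le e^{\Lambda+4\theta}$. The upper bounds follow from (19), and from (22) together with (25) in the Appendix. ∎

**Corollary 2 (Laws independent of platoon length).** *Let $\Delta>d>0$. For every $\varepsilon>0$, some fixed admissible law has $E_N=O(N^\varepsilon)$. Every fixed admissible law has $\liminf_{N\to\infty}\ln E_N/\ln N>0$.*

*Proof.* The first claim is (19) with $m\ge1/\varepsilon$.

For the second, suppose that $E=\max\{1,E_N\}=N^{o(1)}$ along a subsequence. For each fixed $M$, (7) eventually holds along it, and $\Phi(s)\to1-H(s)$. Lemma 2 with $X=e^{-ps}\Phi$ gives, for real $s\ge1$,
$$e^{-ps}|1-H(s)|\le CM^2s^4\Big(\frac{e\,p\,s}{2M}\Big)^M.$$
Letting $M\to\infty$ yields $H\equiv1$. Then $E_N=N\|T\|_{\mathcal H_\infty}$ with $T\not\equiv0$, a contradiction. ∎

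The second claim parallels [3, Thm. 2], but it assumes no expansion at the origin.

### C. Zero and negative net preview

We will use the filter
$$V_K(s)=e^{ps}\Big(1-\frac{ps}{1+K|p|s}\Big),\qquad K\ge2.$$
On the axis, its modulus lies between $1$ and $1-\operatorname{sgn}(p)/K$. The identity
$$\frac{V_K-1}{s^2}=\frac{e^{ps}-1-ps}{s^2}+\frac{p}{1+K|p|s}\Big(K|p|+\frac{1-e^{ps}}s\Big)$$
shows that $V_K$ is an admissible choice of $H$ and that
$$|V_K(j\omega)-1|\le(K+2)p^2\omega^2.\tag{23}$$

**Proposition 1 (Short look-ahead).** *Let $d>0$. As $N\to\infty$, $E_N^*=\Theta(N^{2/3})$ if $\Delta=d$, and $E_N^*=\Theta(N^2)$ if $\Delta<d$.*

*Proof.* Both upper bounds use the $T$ given by (18) with $W=(s/(1+s))^3$. It satisfies $|T|\le Cb^2$ on the axis, where $b=\omega^2/(1+\omega^2)$.

*Lower bound for $p=0$.* Take any admissible law and $E=\max\{1,E_N\}$. The function $(H^n-1)/s^2$ is now stable, so (4) bounds it by $E$ throughout the right half-plane. At the real point $s=\omega_0$, this gives $|H|^n\ge1/2$ and hence $|G|\ge e^{-4/n}$.

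Lemma 1 implies $|T|\le2E\ln(1/|G|)$ on the axis. The Poisson inequality for $\ln|G|$ then gives
$$\frac1\pi\int\frac{\omega_0|T(j\omega)|}{1+\omega^2}\,d\omega\le\frac{2E}\pi\int\frac{\omega_0\ln(1/|G(j\omega)|)}{\omega_0^2+\omega^2}\,d\omega\le\frac{8E}n.$$
At $l=d$, the kernel of $T/(1+s)^2$ equals $\int_0^dt(d-t)e^{t-d}dt>0$, whatever the law. By Fourier inversion, the left side is at least $c\,\omega_0$. Thus $E^{3/2}\ge cn$.

*Upper bound for $p=0$.* Take $a=N^{1/3}$ and
$$H=1-\frac{a^2s^2}{N(1+as)(1+s)}.$$
With $g=a^2\omega^2/(1+a^2\omega^2)$, we have $b(1-g)\le a^{-2}$, and
$$|H|^2=1-\frac gN\cdot\frac{(2a-a^2/N)\omega^2-2}{1+\omega^2}\le1+\frac{3-ab}N.$$
Hence $|H|^k\le e^{3/2}e^{-kab/(2N)}$ for $k<N$. Since $|F|\le a^2/N$, the distortion gain is at most $Ca^2$. Also, $|H^kT|\le C\min\{1,(N/(ka))^2\}$, and these bounds sum to at most $CN/a$. Both contributions are $O(N^{2/3})$.

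*The case $p<0$.* For any admissible law, the kernel of $H^n$ vanishes before $D=n|p|$. Take $w_i=0$ and $\kappa=\mathbf 1_{[0,D]}$. Then $|e_N(l)|=l^2/2$ on $[0,D]$, so $E_N\ge D^2/\sqrt{20}$.

Conversely, $H=V_N$ has $|H|^k\le e$ for $k<N$. By (23), its distortion gain is $O(N^2)$, and its accumulation gain is $O(N)$. ∎

### D. Vehicle-dependent laws

Let $\widetilde E_N^*$ be the optimal $\mathcal L_2$ gain when each vehicle may use a different admissible law $(H^{(i)},T^{(i)})$.

**Proposition 2 (Benefit and limitation of unequal laws).** *Let $d>0$. For all sufficiently large $N$,*
$$\widetilde E_N^*\ge c\,(\ln N)^2/(\ln\ln N)^4.$$
*If $\Delta>d$, then also $\widetilde E_N^*\le C(\ln N)^6$.*

*Proof.* *Lower bound.* Let $E$ be the larger of the gain and a sufficiently large constant, and put $G_i=H^{(i)}\cdots H^{(2)}$, with $G_1=1$. As in (4), $|G_i-1|\le1/2$ for $|\omega|\le\omega_0$, so $|G_N/G_i|\ge1/3$ on that band. Aligning the perturbations shows that
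$$\bar T=\frac1N\sum_iT^{(i)}$$
satisfies $|\bar T|\le3E/N$ on the band. It also satisfies $|\bar T|\le E$ on the whole axis.

The kernel of $\bar T$ equals $l$ on $[0,d]$. Thus $\bar T=\int_0^dle^{-sl}dl+e^{-ds}R$, where $R$ is stable and $|R|\le E+d^2/2$. At $\sigma=(2/d)\ln E$,
$$|\bar T(\sigma)|\ge\frac1{2\sigma^2}-\frac{E+d^2/2}{E^2}\ge\frac1E.$$
The band has harmonic measure $(2/\pi)\arctan(\omega_0/\sigma)\ge\omega_0/(2\sigma)$ at $\sigma$. The two-constants theorem gives $1/E\le E(3/N)^{\omega_0/(2\sigma)}$. Hence $\ln(N/3)\le C\sqrt E(\ln E)^2$, which implies the claim.

*Upper bound.* Let $m=\lceil\ln N\rceil$ and $K=m^2$. Construct $H_m,T_m$ with $Kp$ in place of $p$, and let every vehicle use $T_m$. Divide the followers into consecutive blocks of $K$. The first $K-1$ members of a block use $V_K$, and the last uses $H_mV_K^{1-K}$.

The last law needs net preview $Kp-(K-1)p=p$. It is admissible because the rational factor of $V_K$ has a stable inverse and
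$$H_mV_K^{1-K}-1=V_K^{1-K}\big[(H_m-1)-(V_K^{K-1}-1)\big].$$

Each $G_i$ has the form $H_m^kV_K^a$ with $0\le a<K$. By (20) and (23), the distortion gain is $O(K^2)$.

The map between any two vehicles is $H_m^kV_K^a$ with $|a|<K$, and $|V_K^a|\le e$. For a given receiving vehicle, each $k$ occurs at most $K$ times. Moreover,
$$Q(0)\le P_\nu\big(1+2d/(Kp)\big)^2\le e^{2\nu(\nu+1)d/(Kp)}\le C,$$
where we used (14) and
$$(k+i)!/(k-i)!\le[k(k+1)]^i.\tag{24}$$
By (21), the accumulation gain is at most $CK^3(1+\ln N)/m\le Cm^6$. ∎

## V. Numerical Evaluation

Table I evaluates the leading factor $e^\Lambda$ in closed form. At constant speed, it depends on the time gap and the latency only through $h/\tau=\Delta/d$.

**Table I. Leading factor of the optimal gain**

| $h/\tau$ | $\theta$ | $N=10^2$ | $N=10^4$ | $N=10^6$ |
|---|---|---|---|---|
| 2 | 1.317 | 33 | 138 | 417 |
| 5 | 0.693 | 13 | 36 | 80 |
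| 10 | 0.467 | 8 | 19 | 36 |

The corresponding factor for exact trail copying is $N$. The entries omit the constants and logarithmic factors of Corollary 1. They illustrate the growth law and do not predict the errors of a particular platoon.

## VI. Conclusion

In the model considered, linear accumulation is not forced by onboard sensing. For a shared LTI law, the optimal $\mathcal L_2$ gain has order $N^2$ when the look-ahead is shorter than the latency distance and order $N^{2/3}$ when they are equal. With any surplus look-ahead, it is $\exp\sqrt{2\theta\ln N}$ up to logarithmic factors, and polynomial trail fitting attains this rate. A bounded gain remains impossible even for vehicle-dependent LTI laws.

The exact polylogarithmic exponent in Proposition 2 is left open. Sensor noise, plant uncertainty beyond the additive perturbation, and nonlinear or location-dependent laws are outside the present results.

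## Appendix: Peak Error Bound for the Trail-Fitting Law

We show that, for $m\ge2$ and $N\ge2$, the $\mathcal L_\infty$ gain of (17)–(18) is at most
$$Cm^2\big[N^{1/m}\ln N+Q(0)(\ln N)^2\big].\tag{25}$$
Write $H=H_m$ and $\mathcal D=\omega\,d/d\omega$. By symmetry, it suffices to consider $\omega>0$. We first prove
$$|\mathcal DH|\le Cm^2(1-H),\qquad|\mathcal DW|\le Cm^2|W|.\tag{26}$$

We use the recurrences [14, §10.51]
$$(2k+1)\mathsf j_k'=k\mathsf j_{k-1}-(k+1)\mathsf j_{k+1},\qquad z(\mathsf j_{k-1}+\mathsf j_{k+1})=(2k+1)\mathsf j_k,$$
which also hold for $\mathsf y_k$. They give $\mathcal DH=-2mz\,\mathsf j_{m-1}\mathsf j_m$ and then $|\mathcal DH|\le(2m+z)(1-H)$. The function $\rho_\nu(j\omega)$ is a constant multiple of $ze^{jz}(\mathsf j_\nu-j\mathsf y_\nu)$ [14, §10.49]. The same recurrences and (16) therefore give $|\mathcal DW/W|\le\nu+2z$. This proves (26) for $z\le4\nu^2$.

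For $z\ge4\nu^2$ and $k\le\nu$, (14) and (24) give $|\rho_k|\le2$ and $|\mathcal D\rho_k|\le1$. By (16), $|\mathsf j_k|\le2/z$. Hence $H\le1/2$, $|\mathcal DH|\le1$, and $|\mathcal DW/W|\le1$, which completes (26).

Next, let $\check f$ denote the kernel of a frequency response $f$. Applying the inequality $\|\check f\|_1\le C\|f\|_2^{1/2}\|f'\|_2^{1/2}$ to a smooth dyadic partition gives
$$\|\check f\|_1\le C\sum_{q\in\mathbb Z}\ \sup_{2^{q-1}\le|\omega|\le2^{q+1}}\big(|f|+|\mathcal Df|\big).\tag{27}$$

For $f=H^kW^2/\omega^2$, the bounds (21), (26), $|W|\le1$, and $1-H\le z^2$ yield
$$|f|+|\mathcal Df|\le Cm^2\big[H^k+kH^{k-1}(1-H)\big]\frac{|W|^2}{\omega^2}\le Cm^2\min\Big\{\frac1{k+1},\omega^2,\omega^{-2}\Big\}.$$
By (27), the kernel of $H^kT_m$ has $\mathcal L_1$ norm at most $Cm^2Q(0)\ln(k+2)/(k+1)$. Summing over $k<N$ gives the second term of (25).

For $f=(1-H^k)/\omega^2$ with $k<N$, we similarly obtain
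$$|f|+|\mathcal Df|\le Cm^2\frac{\min\{1,N(1-H)\}}{\omega^2}\le Cm^2\min\{N^{1/m},N\omega^2,\omega^{-2}\}.$$
Then (27) gives the first term of (25). ∎
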